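\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsN}{{\varepsilon_N}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent #1\ }

\begin{document}
\begin{center}
{\Large A short proof of the asymptotic minimaxity of a Dirichlet\\[3pt]
predictive density for multinomial models}\\

\vspace{15pt}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{10pt}

\noindent
Bernstein polynomial, Cauchy--Schwarz inequality, Dirichlet prior,
Kullback--Leibler risk, second-order minimaxity

\vspace{10pt}

\begin{center}
{\bf Summary}
\end{center}

\citet{Komaki12} proved that the symmetric Dirichlet prior with parameter
$1+1/\sqrt6$ predicts the next multinomial observation with minimax risk up to
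$\mathrm{o}(N^{-2})$, once a thin boundary layer is removed from the simplex.
A short self-contained proof is given.
The risk is controlled by the monotonicity of one function of one variable, and
the effect of truncating the prior by the Cauchy--Schwarz inequality.
Neither an expansion of the risk nor incomplete Beta functions are needed.
The conditions on the width of the layer are also relaxed.

\section{Introduction}

Fix $k\ge2$. Let $x=(x_1,\ldots,x_k)$ be the cell counts in $N$ independent trials
whose cell probabilities $\theta$ belong to
\[
\Delta:=\Bigl\{\theta=(\theta_1,\ldots,\theta_k)\Bigm|
\theta_i\ge0,\ \sum_{i=1}^k\theta_i=1\Bigr\}.
\]
A predictive density $q$ assigns a probability $q_i(x)$ to the event that the next
trial falls in cell $i$. Its Kullback--Leibler risk is
\[
R(\theta,q):=\E_\theta\sum_{i=1}^k\theta_i\log\frac{\theta_i}{q_i(x)}.
\]
Throughout the paper,
\[
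s:=\frac1{\sqrt6},\qquad \alpha:=1+s,\qquad b:=\frac12+s,
\]
so that $b(1-b)=1/12$. We write $\pi$ for the Dirichlet distribution with parameters
$(\alpha,\ldots,\alpha)$. The posterior is Dirichlet with parameters $x_i+\alpha$,
and its mean is the Bayesian predictive density
\[
p_i(x):=\frac{x_i+\alpha}{N+k\alpha}.
\]

For $0<\eps<1/k$, put $\Delta_\eps:=\{\theta\in\Delta\mid\min_i\theta_i\ge\eps\}$.
The main theorem of \citet[Theorem 3]{Komaki12} states that
\begin{equation}
\sup_{\theta\in\Delta_\epsN}R(\theta,p)
=\inf_q\sup_{\theta\in\Delta_\epsN}R(\theta,q)+\mathrm{o}(N^{-2})
\label{main}
\end{equation}
for every decreasing sequence $\epsN\in(0,1/k)$ such that
\begin{equation}
N^{3/4}\epsN\to\infty\qquad\text{and}\qquad N^{1/\alpha}\epsN\to0.
\label{conditions}
\end{equation}
The original proof has two parts. The first expands the risk uniformly through order
$N^{-4}$, using binomial central moments up to the eighth and a long calculation
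checked by computer algebra. The second compares $\pi$ with its restriction to
$\Delta_\epsN$ by means of five lemmas on complete and incomplete Beta functions.

We keep Komaki's plan of bounding the minimax risk from below by the Bayes risk of the
restricted prior, and we replace both parts by short arguments.
No result of that paper is assumed.

Minimaxity to first order is treated by \citet{BS04} on the whole simplex, through
one-sided estimates for Bernstein polynomials, and by \citet{BD04} on restricted
parameter sets. For second-order minimaxity in regular models, see \citet{Aslan06};
for exact minimaxity by means of latent information priors, see \citet{Komaki11}.
Several devices used below are known. \citet{ALY10} bound entropies by differentiating
a binomial expectation and integrating from an endpoint. Absorbing a factor
$1/(x_i+1)$ into a binomial coefficient is standard for the add-one rule; see
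e.\,g.~\citet{BFSS02}. The series estimate in Lemma 1 is the familiar one from the
proof of Stirling's formula; see \citet{Robbins55}.

Section 2 gives a two-sided bound on the risk of $p$ for finite $N$.
Section 3 proves \eqref{main}. Section 4 comments on the conditions
\eqref{conditions}. The two lemmas are proved in Appendix A.

\section{Bounds on the risk function}

Away from the boundary, the risk of $p$ lies just below the constant
\[
\rho_N:=\log\frac{N+k\alpha}{N+\alpha}-\frac{(k-1)b}{N+1}.
\]

\head{Theorem 1.}
If $\theta\in\Delta$ and $N\theta_i\ge10$ for every $i$, then
\[
\rho_N-\frac1{3N^3}\sum_{i=1}^k\frac1{\theta_i^2}\;\le\;R(\theta,p)\;\le\;\rho_N.
\]
\qed

\vspace{0.4cm}

The value of $s$ enters through the following elementary inequality.

\head{Lemma 1.}
For integers $z\ge1$, let
\[
w(z):=z-b-z(z-1)\log\frac{z+s}{z+s-1}.
\]
Then $0\le w(z)\le1/\{(z+1)(z+2)\}$. \qed

\head{Proof of Theorem 1.}
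For $0<t\le1$, define
\[
\phi(t):=\sum_{j=0}^N\binom Njt^j(1-t)^{N-j}\log(j+\alpha)-\log t-\frac b{(N+1)t}.
\]
Each $x_i$ has the binomial distribution $\mathrm{Bi}(N,\theta_i)$, and
$\phi(1)=\log(N+\alpha)-b/(N+1)$. Hence
\begin{equation}
R(\theta,p)=\log(N+k\alpha)-\frac{kb}{N+1}-\sum_i\theta_i\phi(\theta_i)
=\rho_N-\sum_i\theta_i\{\phi(\theta_i)-\phi(1)\}.
\label{risk}
\end{equation}
It is therefore enough to show that
\begin{equation}
0\le-\phi'(t)\le N^{-3}t^{-4}\qquad(10/N\le t\le1),
\label{monotone}
\end{equation}
since integration over $[\theta_i,1]$ then gives
$0\le\phi(\theta_i)-\phi(1)\le1/(3N^3\theta_i^3)$.

The derivative of the sum in the definition of $\phi$ is
\begin{align*}
N\sum_{j=0}^{N-1}&\binom{N-1}jt^j(1-t)^{N-1-j}\log\frac{j+1+\alpha}{j+\alpha}\\
&=\frac1{(N+1)t^2}\sum_{z=2}^{N+1}\binom{N+1}zt^z(1-t)^{N+1-z}\,
z(z-1)\log\frac{z+s}{z+s-1},
\end{align*}
where we substituted $z=j+2$. Now let $z$ be distributed as $\mathrm{Bi}(N+1,t)$.
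The other two terms of $\phi$ have derivative $-\E(z-b)/\{(N+1)t^2\}$.
Setting $w(0):=-b$, we obtain
\[
-\phi'(t)=\frac{\E\,w(z)}{(N+1)t^2}.
\]
By Lemma 1, discarding the terms with $z\ge2$ gives
\[
\E\,w(z)\ge(1-t)^N\{(N+1)t(1-b)-(1-t)b\}\ge0,
\]
because $Nt\ge10>5+2\sqrt6=b/(1-b)$. Again by Lemma 1,
\[
\E\,w(z)\le\E\frac1{(z+1)(z+2)}
=\frac1{(N+2)(N+3)t^2}\sum_{z=0}^{N+1}\binom{N+3}{z+2}t^{z+2}(1-t)^{N+1-z}
\le\frac1{N^2t^2}.
\]
This proves \eqref{monotone}. \qed

\section{Asymptotic minimaxity}

We first show that no predictive density gains much over $p$ when $\pi$ is restricted
to $\Delta_\eps$. The result is a finite-sample form of Theorem 2 of \citet{Komaki12}.

\head{Theorem 2.}
For every $\eps\in(0,1/k)$ and every predictive density $q$,
\[
\int_{\Delta_\eps}\{R(\theta,p)-R(\theta,q)\}\,\dd\pi
\le\frac{k-1}N\,\pi(\Delta\setminus\Delta_\eps).
\]
\qed

\vspace{0.4cm}

Write $\E_x$, $\Var_x$ and $\Cov_x$ for posterior moments given $x$ under the
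unrestricted prior $\pi$, and $\E$ for expectation under the joint distribution of
$\theta$ and $x$. The next lemma combines the optimality of Bayesian prediction
\citep{Aitchison75} with the usual $\chi^2$ bound on the Kullback--Leibler divergence.

\head{Lemma 2.}
Let $h:\Delta\to[0,1]$ be measurable with $\int h\,\dd\pi>0$. For every $q$,
\[
\int h(\theta)\{R(\theta,p)-R(\theta,q)\}\,\dd\pi
\le\E\sum_{i=1}^k\frac{\Cov_x(\theta_i,h)^2}{p_i(x)\,\E_xh}.
\]
\qed

\head{Proof of Theorem 2.}
Let $h$ be the indicator of $\Delta_\eps$. Then $\Var_xh=(\E_xh)(1-\E_xh)$, while the
Dirichlet posterior has $\Var_x\theta_i=p_i(1-p_i)/(N+k\alpha+1)$.
By the Cauchy--Schwarz inequality,
\[
\sum_i\frac{\Cov_x(\theta_i,h)^2}{p_i\,\E_xh}
\le\sum_i\frac{1-p_i}N\,(1-\E_xh)=\frac{k-1}N\,(1-\E_xh).
\]
Average over $x$ and apply Lemma 2. \qed

\vspace{0.4cm}

Komaki's theorem follows from Theorems 1 and 2.

\head{Theorem 3.}
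Suppose that $\epsN\to0$ and that $N\epsN\ge10$ for all large $N$. Then, for all large $N$,
\begin{equation}
\rho_N\;\ge\;\sup_{\theta\in\Delta_\epsN}R(\theta,p)
\;\ge\;\inf_q\sup_{\theta\in\Delta_\epsN}R(\theta,q)
\;\ge\;\rho_N-\mathrm{O}(N^{-1}\eps_N^{\alpha}).
\label{chain}
\end{equation}
In particular, \eqref{main} holds under \eqref{conditions}. \qed

\head{Proof.}
The first inequality is Theorem 1 and the second is trivial. For the third, write
$\eps=\epsN$. Under $\pi$, each $\theta_i$ has the Beta density
$Kt^{\alpha-1}(1-t)^{(k-1)\alpha-1}\le Kt^{\alpha-1}$, where $K$ depends only on $k$.
Since $1<\alpha<3/2$, it follows that
\begin{equation}
\pi(\Delta\setminus\Delta_\eps)\le kK\eps^\alpha
\qquad\text{and}\qquad
\frac13\sum_i\int_{\Delta_\eps}\frac{\dd\pi}{\theta_i^2}\le kK\eps^{\alpha-2}.
\label{beta}
\end{equation}
For every $q$, Theorem 2 and then Theorem 1 give
\begin{align*}
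\pi(\Delta_\eps)\sup_{\theta\in\Delta_\eps}R(\theta,q)
\ge\int_{\Delta_\eps}R(\theta,q)\,\dd\pi
&\ge\int_{\Delta_\eps}R(\theta,p)\,\dd\pi-k^2KN^{-1}\eps^\alpha\\
&\ge\pi(\Delta_\eps)\rho_N-kKN^{-3}\eps^{\alpha-2}-k^2KN^{-1}\eps^\alpha.
\end{align*}
As $N^{-3}\eps^{\alpha-2}\le N^{-1}\eps^\alpha$ and $\pi(\Delta_\eps)\to1$, we obtain
\eqref{chain}. Under \eqref{conditions}, we have $N\epsN\to\infty$ and
$N\eps_N^\alpha\to0$, so \eqref{chain} applies and its error term is
$\mathrm{o}(N^{-2})$. \qed

\section{Discussion}

Expanding the closed form of $\rho_N$ gives
\[
\rho_N=\frac{k-1}{2N}-\frac{k-1}{12N^2}\bigl\{1+(7+2\sqrt6)k\bigr\}+\mathrm{O}(N^{-3}),
\]
so \eqref{chain} also recovers the value of the minimax risk found by \citet{Komaki12}.

Komaki suggested that a longer expansion might relax the first condition in
\eqref{conditions}. Theorem 3 replaces that condition by $N\epsN\ge10$.
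Some boundary layer must be removed. At a vertex of $\Delta$, the risk of $p$ is
$\log\{(N+k\alpha)/(N+\alpha)\}\sim(k-1)\alpha/N$, whereas the minimax risk on $\Delta$
is asymptotic to $(k-1)/(2N)$ \citep{BS04}.

The second condition in \eqref{conditions} comes only from cutting the prior off
abruptly. With a continuous weight $h$ in Lemma 2 it can be replaced by $\epsN\to0$.

\head{Theorem 4.}
Under the hypotheses of Theorem 3, the error term in \eqref{chain} can be replaced by
$\mathrm{O}(N^{-2}\eps_N^{s})$. Thus \eqref{main} holds whenever $\epsN\to0$ and
$N\epsN\ge10$ for all large $N$. \qed

\vspace{0.4cm}

This supplement, which is not used above, is proved in Appendix B. Its proof borrows the
integration by parts behind the van Trees inequality \citep{GL95}, and the use of a
prior that vanishes smoothly at the boundary, as in \citet{Bickel81}.

\appendix
\section{Proofs of the lemmas}

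\noindent
Proof of Lemma 1.
Put $m:=z(z-1)$ and $v:=z-\frac12+s$, so that $v\ge bz>\frac12$. Because $s^2=1/6$,
\[
v(z-b)=\Bigl(z-\frac12\Bigr)^2-s^2=m+\frac1{12}.
\]
The series for $\log\{(1+u)/(1-u)\}$ at $u=1/(2v)$ gives
\[
v\log\frac{z+s}{z+s-1}=1+r,\qquad r:=\sum_{j=1}^\infty\frac1{(2j+1)(2v)^{2j}}.
\]
Hence $v\,w(z)=\frac1{12}-mr$. Keeping only the first term of $r$, or replacing every
$2j+1$ by $3$, we find
\[
\frac1{12v^2}\le r\le\frac1{12(v^2-1/4)}.
\]
Since $v^2-\frac14=(z+s)(z+s-1)\ge m$, the upper bound on $r$ shows that $w(z)\ge0$.
Since $v^2-m=2sv+\frac1{12}\le v$ for $v\ge b$, the lower bound shows that
\[
w(z)\le\frac{v^2-m}{12v^3}\le\frac1{12v^2}\le\frac1{6z^2}\le\frac1{(z+1)(z+2)}.
\]
\qed

\head{Proof of Lemma 2.}
We may assume that every $q_i(x)$ is positive, for otherwise $R(\theta,q)=\infty$ in
the interior of $\Delta$. The left-hand side equals
$\E\{h\sum_i\theta_i\log(q_i/p_i)\}$. Fix $x$, and let $P:=\E_xh>0$ and
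$r_i:=\E_x(\theta_ih)/P$. Then $(r_1,\ldots,r_k)$ is a probability vector, and
$P(r_i-p_i)=\Cov_x(\theta_i,h)$. By the nonnegativity of $\sum_ir_i\log(r_i/q_i)$ and
the inequality $\log u\le u-1$,
\begin{align*}
\E_x\Bigl(h\sum_i\theta_i\log\frac{q_i}{p_i}\Bigr)
&=P\sum_ir_i\log\frac{q_i}{p_i}\le P\sum_ir_i\log\frac{r_i}{p_i}\\
&\le P\sum_i\frac{(r_i-p_i)^2}{p_i}=\sum_i\frac{\Cov_x(\theta_i,h)^2}{p_iP}.
\end{align*}
Averaging over $x$ proves the lemma. \qed

\section{Proof of Theorem 4}

Write $\eps=\epsN$ and $M=N+k\alpha$, and take $N$ large. Let $h=g^2$, where
\[
g(\theta):=\min\Bigl\{1,\ \max\bigl(0,\ \eps^{-1}\min_j\theta_j-1\bigr)\Bigr\}.
\]
The function $g$ is continuous and piecewise affine. It equals $0$ outside
$\Delta_\eps$ and $1$ on $\Delta_{2\eps}$. Let $e_i$ be the $i$th vertex of $\Delta$,
and let $D_i$ denote the derivative at $\theta$ along the vector $e_i-\theta$.
Outside a null set, all $D_ig$ vanish unless the smallest coordinate $\theta_j$ lies in
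$(\eps,2\eps)$. In that case $D_ig=(\delta_{ij}-\theta_j)/\eps$, and
$\sum_i\theta_i(D_ig)^2=\theta_j(1-\theta_j)/\eps^2\le2/\eps$. By \eqref{beta},
\begin{equation}
\int\sum_i\theta_i(D_ig)^2\,\dd\pi
\le\frac2\eps\,\pi(\Delta\setminus\Delta_{2\eps})=\mathrm{O}(\eps^s).
\label{energy}
\end{equation}

Decompose $\theta=\theta_ie_i+(1-\theta_i)\omega$, with $\omega$ in the face opposite
to $e_i$. Under the posterior, $\theta_i$ is independent of $\omega$ and has the Beta
distribution with parameters $Mp_i$ and $M(1-p_i)$. For fixed $\omega$, we have
$D_i=(1-\theta_i)\,\partial/\partial\theta_i$. Integration by parts in $\theta_i$,
in which the boundary terms vanish, gives
\[
M\,\Cov_x(\theta_i,h)=\E_x(\theta_iD_ih)=2\,\E_x(g\,\theta_iD_ig).
\]
By the Cauchy--Schwarz inequality,
$\Cov_x(\theta_i,h)^2\le4M^{-2}(\E_xh)\,\E_x\{\theta_i^2(D_ig)^2\}$.
Moreover, since $\alpha\ge1$,
\[
\E_\theta\frac{\theta_i}{p_i(x)}\le M\,\E_\theta\frac{\theta_i}{x_i+1}
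=M\,\frac{1-(1-\theta_i)^{N+1}}{N+1}\le\frac MN.
\]
Lemma 2 and \eqref{energy} now show that, for every $q$,
\begin{align*}
\int h\{R(\theta,p)-R(\theta,q)\}\,\dd\pi
&\le\frac4{M^2}\,\E\sum_i\frac{\theta_i^2(D_ig)^2}{p_i(x)}\\
&\le\frac4{N^2}\int\sum_i\theta_i(D_ig)^2\,\dd\pi=\mathrm{O}(N^{-2}\eps^s).
\end{align*}
Because $0\le h\le1$ and $h$ vanishes outside $\Delta_\eps$, Theorem 1 and
\eqref{beta} yield
\[
\Bigl(\int h\,\dd\pi\Bigr)\sup_{\theta\in\Delta_\eps}R(\theta,q)
\ge\Bigl(\int h\,\dd\pi\Bigr)\rho_N-kKN^{-3}\eps^{\alpha-2}-\mathrm{O}(N^{-2}\eps^s),
\]
uniformly in $q$. Finally, $N^{-3}\eps^{\alpha-2}\le N^{-2}\eps^s$ and
$\int h\,\dd\pi\ge\pi(\Delta_{2\eps})\to1$. \qed

\end{document}
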